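# Proper Learning of Stochastic Perceptrons Without the Blocking Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that properly learns stochastic perceptrons with an unknown monotonic activation function and weights in $\{-1,0,+1\}$. It works under every $k$-blocking distribution whose conditional probabilities are bounded below by a constant, and it never needs the blocking sets. For a target with $s$ nonzero weights it uses $s\ln(2n)\,(2/\epsilon)^{O(k+1)}$ examples. The dependence on $s$ and $n$ is optimal for sparse targets. Unless NP = RP, the exponent must grow linearly with $k$, and some lower bound on the conditional probabilities is necessary. Marchand and Hadjifaradji stated a bound of order $(2n/\epsilon)^{2k+4}$ for known blocking sets. We show that their algorithm can fail in the presence of long-range correlations, which ours allows.

## 1 INTRODUCTION

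A learner of probabilistic concepts (Kearns and Schapire, 1994) may be asked only to predict well, or it may be asked for a model of the same kind as the target. The second task is called *proper* learning. For a neuron whose synapses are excitatory, inhibitory or absent, it is a discrete problem, and such problems are typically NP-hard under arbitrary input distributions (Pitt and Valiant, 1988).

Marchand and Hadjifaradji (1995) proposed to find these weights under $k$-blocking distributions, that is, Markov random fields of degree at most $k$. Their algorithm, LearnSP, draws $128(2n/\epsilon)^{2k+4}\ln(16n/\delta)$ examples and must be given the blocking sets, which they expected to be hard to find. There is also a gap in its analysis. The proof asserts that variables of small influence can be discarded together, and we show in section 3 that this is false.

Prediction alone has since been solved. Because $\mathbf w\cdot\mathbf x$ is an integer, the activation function can be taken to be Lipschitz. Regression graphs (Kalai, 2004) and the Isotron (Kalai and Sastry, 2009; Kakade et al., 2011; Hu, Tian and Yang, 2024) then learn under any distribution. None of these methods returns weights in $\{-1,0,+1\}$. For sparse targets and a known activation function, the Sparsitron (Klivans and Meka, 2017) has a sample bound of order $s^2\ln n$, again with real weights. Work on richer concept classes under Markov random fields assumes rapid mixing, high temperature or a randomly perturbed distribution (Kanade and Mossel, 2015; Chandrasekaran and Klivans, 2025; Chandrasekaran et al., 2026; Feng et al., 2026).

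Our main result (theorem 1) is a proper learner that needs none of these assumptions and no blocking sets. If all conditional probabilities are at least $\kappa$, it uses

$$s\ln(2n)\,\ln(2/\delta)\,(2/\epsilon)^{O((k+1)\kappa^{-1}\ln(1/\kappa))}$$

examples, and its running time is nearly linear in the size of this sample. Thus $k$ disappears from the exponent of $n$. For Markov distributions it disappears from the exponent of $1/\epsilon$ as well (theorem 2).

The parameter $\kappa$ is absent from the statement of Marchand and Hadjifaradji, although their proof also uses a lower bound on local probabilities. Theorem 3 shows that $\kappa$ cannot be removed and that, for small fixed $\kappa$, our exponent has the optimal order in $k$. We do not determine its exact dependence on $\kappa$.

## 2 DEFINITIONS

Inputs $\mathbf x\in\{-1,+1\}^n$ are drawn from an unknown distribution $D$, with probabilities $p_D(\mathbf x)$. The label $\sigma\in\{0,1\}$ equals 1 with probability $c(\mathbf x)$. A vector is *ternary* if its entries lie in $\{-1,0,+1\}$. The target is a *ternary perceptron*

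$$c(\mathbf x)=f(S),\qquad S=\mathbf w\cdot\mathbf x,$$

where $\mathbf w$ is ternary and $f$ is monotonic with values in $[0,1]$. Negating $\mathbf w$ if necessary, we take $f$ nondecreasing.

A variable is *relevant* if its weight is nonzero, and $s$ is the number of relevant variables. We may assume $s\ge1$, since $f$ can be constant. Only the values of $f$ at $-s,-s+2,\dots,s$ matter. We interpolate linearly between them and keep $f$ constant beyond $\pm s$. The error of a hypothesis $h$ is $err(h,c)=E|h(\mathbf x)-c(\mathbf x)|$.

**Definition 1** *An algorithm learns properly under a family of distributions if, for every target, every $D$ in the family and all $0<\epsilon,\delta<1$, it returns with probability at least $1-\delta$ a ternary perceptron $h$ with $err(h,c)<\epsilon$.*

The letter $C$ denotes an absolute constant that may change between occurrences. Running times of our algorithms count arithmetic operations.

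## 3 K-BLOCKING DISTRIBUTIONS

**Definition 2** *A set $B$ of variables other than $x_i$ is a blocking set for $x_i$ if, given $\mathbf x_B$, the variable $x_i$ is independent of the remaining ones. $D$ is $k$-blocking if every variable has a blocking set of size at most $k$.*

**Definition 3** *For $0<\kappa\le1/2$, $D$ is $\kappa$-unbiased if it is everywhere positive and each variable takes each value with probability at least $\kappa$, given any setting of all the others.*

The second notion is standard (Klivans and Meka, 2017). It implies that flipping one variable changes $p_D$ by a factor of at most $1/\kappa$. We write $\mathcal D(k,\kappa)$ for the family of distributions with both properties, and put

$$K=(k+1)/\kappa .$$

**Property 1** *Let $D\in\mathcal D(k,\kappa)$. Call $x_j$ a neighbor of $x_i$ if the law of $x_i$ given all other variables depends on $x_j$. This defines an undirected graph of degree at most $k$. Any $r$ variables include a set $I$ of at least $r/(k+1)$ that are independent once the variables outside $I$ are fixed.*

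**Proof:** Two variables are neighbors exactly when the mixed second difference of $\ln p_D$ in them is not identically zero, which is a symmetric condition. The neighbors of $x_i$ lie in each of its blocking sets. Choose $I$ greedily so that it contains no two neighbors. $\square$

These distributions can have long-range order. Fix an efficiently constructible family of expanders, one for each large size $H$ (Alon, 2021). Their degree is a constant $d_0$, and for a constant $h_0>0$, every set $P$ of at most $H/2$ vertices has at least $h_0|P|$ outgoing edges. The *Ising distribution* gives $\tau\in\{-1,+1\}^H$ a probability proportional to $\exp(-8\,\mathrm{cut}(\tau)/h_0)$, where $\mathrm{cut}(\tau)$ counts the edges whose ends disagree.

**Property 2** *The Ising distribution is invariant under $\tau\mapsto-\tau$, belongs to $\mathcal D(d_0,1/C)$, and satisfies $\Pr(|\sum_j\tau_j|<H/2)\le e^{-H}$.*

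**Proof:** The first two claims are immediate. A configuration with $|\sum_j\tau_j|<H/2$ cuts at least $h_0H/4$ edges, so its weight is at most $e^{-2H}$. There are at most $2^H$ of them, and the total weight is at least 1. $\square$

This gives the counterexample. Let $c$ be the majority of an odd number $n$ of Ising variables. LearnSP estimates the *blocked influences*

$$\Pr(\sigma=1\mid\mathbf x_B=\mathbf b,x_i=+1)-\Pr(\sigma=1\mid\mathbf x_B=\mathbf b,x_i=-1).$$

Here each of them equals $\Pr(\sum_{j\ne i}x_j=0\mid\mathbf x_B=\mathbf b)\le Ce^{-n}$. Yet every constant hypothesis has error $1/2$, so lemma 4 of Marchand and Hadjifaradji is false. For large $n$, LearnSP sets all weights to zero with high probability and has error $1/2$. (We read the threshold in its step 4(b) as $-\epsilon/(4n)$.)

We need two facts that remain true under long-range order. The first concerns sums of variables.

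**Lemma 1** *Let $D\in\mathcal D(k,\kappa)$. Prescribe values for $r\ge1$ variables, and let $N$ count those that take their prescribed value. Let $t\in\{0,\dots,r\}$.*

*(a) $\Pr(N=t)\le C\sqrt{K/r}$.*

*(b) If $L\ge1$ and $\Pr(|N-t|\le\sqrt{rL})\ge e^{-L}$, then $\Pr(N=t)\ge\kappa^{CKL}/\sqrt r$.*

**Proof:** Take $I$ from property 1 and condition on the variables outside $I$. Then $N$ is an integer plus a sum of independent Bernoulli variables. Let $\mu$ be its mean and $V\ge r/(2K)$ its variance. Such a sum has atoms of mass at most $C/\sqrt V$, which proves (a). For (b), put $\Gamma=\sqrt{rL}$.

Suppose first that $r\ge144K^2L$. By Hoeffding's inequality, $\Pr(|N-\mu|>2\Gamma)\le2e^{-8L}\le e^{-L}/2$. So with probability at least $e^{-L}/2$ the conditioning satisfies $|\mu-t|\le3\Gamma\le V/2$.

Fix such a conditioning and tilt the law by $e^{\lambda N}$. The tilted variance is at least $Ve^{-|\lambda|}$, so for $|\lambda|\le1$ the mean moves by at least $V|\lambda|/2$. Hence the tilted mean equals $t$ for some $|\lambda|\le2|t-\mu|/V$. When a sum of independent Bernoulli variables has an integer mean, that mean is a mode (Darroch, 1964). By Chebyshev's inequality, its tilted probability is at least $1/(4\sqrt r)$. By Jensen's inequality, its untilted probability is at least

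$$\frac{E\,e^{\lambda(N-t)}}{4\sqrt r}\ge\frac{e^{-2(t-\mu)^2/V}}{4\sqrt r}\ge\frac{e^{-36KL}}{4\sqrt r}.$$

Multiplying by $e^{-L}/2$ settles this case.

If $r\le64L/\kappa$, the bound $\Pr(N=t)\ge\kappa^r$ suffices.

In the remaining case, $\Gamma\le12KL$ and $\kappa r>64L$. Both $N$ and $r-N$ stochastically dominate a binomial variable with parameters $(r,\kappa)$. So both are at least $\kappa r/2$, except with probability $2e^{-\kappa r/8}\le e^{-L}/2$. Hence some $t'\in[\kappa r/2,\,r-\kappa r/2]$ within $\Gamma$ of $t$ has $\Pr(N=t')\ge e^{-L}/(4\Gamma+2)$. By symmetry, assume $t'\le t$. Counting single flips gives

$$(u+1)\Pr(N=u+1)\ge\kappa(r-u)\Pr(N=u).$$

Multiply these inequalities for $t'\le u<t$, using $u+1\le r$ and $a(a-1)\cdots(a-j+1)\ge(a/e)^j$ with $a=r-t'$. We get $\Pr(N=t)\ge(\kappa^2/(2e))^{\Gamma}\Pr(N=t')\ge\kappa^{CKL}$. $\square$

The second fact concerns the *influence* of $x_i$ on a function $g$,

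$$\mathrm{Inf}_i(g)=E\left[g(\mathbf x^{i\to+1})-g(\mathbf x^{i\to-1})\right],$$

where $\mathbf x^{i\to a}$ is $\mathbf x$ with $x_i$ overwritten by $a$. For the target, $\mathrm{Inf}_i(c)$ is the average of the blocked influences. For a *known* function it can be estimated without any blocking set. The next lemma lets us use an accurate predictor in place of the target.

**Lemma 2** *If $D$ is $\kappa$-unbiased, then $|\mathrm{Inf}_i(g)|\le E|g|/\kappa$. If $D\in\mathcal D(k,\kappa)$, then $\sum_i\mathrm{Inf}_i(g)^2\le2K\,E g^2$.*

**Proof:** Let $\psi_i(\mathbf x)=x_i/p_D(x_i\mid\text{all other variables})$. Then $\mathrm{Inf}_i(g)=E[g\psi_i]$, $|\psi_i|\le1/\kappa$ and $E\psi_i^2\le2/\kappa$. The first claim follows.

Each $\psi_j$ has mean zero given the variables other than $x_j$. So $E[\psi_i\psi_j]=0$ for distinct non-neighbors. The Gram matrix of the $\psi_i$ therefore has absolute row sums, and hence operator norm, at most $2K$. This gives the second claim. $\square$

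## 4 LEARNING STOCHASTIC PERCEPTRONS

The learner exploits a dichotomy. Either the target tolerates the noise caused by randomly rounding real weights, or every relevant variable has a detectable influence. We measure the tolerance by

$$\omega(\gamma)=E[f(S+\gamma)-f(S-\gamma)].$$

This function is nondecreasing, and it is constant for $\gamma\ge2s$.

**Lemma 3** *For every $D$ we have $\omega(\gamma)\le\gamma$. For $D\in\mathcal D(k,\kappa)$:*

*(a) $\omega(\gamma)\le C\gamma\sqrt{K/s}$.*

*(b) If $L\ge1$ and $\omega(\sqrt{sL})\ge e^{-L}$, then $w_i\,\mathrm{Inf}_i(c)\ge\kappa^{CKL}/\sqrt s$ for every relevant $x_i$.*

**Proof:** Let $N$ count the relevant variables with $x_j=w_j$, so that $S=2N-s$. Write $f=f(-s)+\sum_{t=0}^{s-1}q_t\phi_t$, where $\phi_t$ rises linearly from 0 to 1 on $[2t-s,\,2t+2-s]$ and is constant on either side. Here $q_t\ge0$ and $\sum_tq_t\le1$.

The sum of $\phi_t(2j-s+\gamma)-\phi_t(2j-s-\gamma)$ over all integers $j$ equals $\gamma$. Hence $\omega(\gamma)\le\gamma\max_j\Pr(N=j)$. This gives the first claim and, with lemma 1, part (a).

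For (b), let $N_i$ be the same count with $x_i$ omitted. Then

$$w_i\,\mathrm{Inf}_i(c)=\sum_tq_t\Pr(N_i=t).\tag{1}$$

Put $\gamma=\sqrt{sL}$. If $\phi_t(S+\gamma)\neq\phi_t(S-\gamma)$, then $|N_i-t|\le1+\gamma/2$. So the values of $t$ for which the latter event has probability at least $e^{-L}/2$ have total weight $\sum q_t\ge e^{-L}/2$. When $s\ge2$ we have $1+\gamma/2\le\sqrt{5(s-1)L}$, and lemma 1(b) applies to each such $t$ with $5L$ in place of $L$. When $s=1$ we have $\Pr(N_i=0)=1$. In both cases (1) gives the claim. $\square$

We next describe an online procedure whose hypotheses are ternary at every step. It combines three known ideas:

- The quantity $(\sigma-p)(\mathbf w\cdot\mathbf x-f^{-1}(p))$ drives the analysis of the Isotron (Kalai and Sastry, 2009; Hu, Tian and Yang, 2024).
- Choosing the prediction $p$ to cancel the current test is defensive forecasting (Vovk, Takemura and Shafer, 2005).
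- Updating real weights while predicting with randomly rounded ones is the scheme of Courbariaux, Bengio and David (2015).

We also use a standard regret bound (Shalev-Shwartz, 2012). Take a closed convex subset of the probability simplex in $\mathbb R^d$, and any sequence of $T$ linear gains with coefficients in $[-G,G]$. The *entropic rule* plays the point that maximizes past gain plus a suitable multiple of entropy. Its total gain is at least that of any fixed point of the set, minus $CG\sqrt{T\ln d}$. If the set is defined by upper bounds on the coordinates, the point played consists of capped exponential weights and is found by sorting.

Assume for now that we know a number $\bar s$ with $s\le\bar s\le2s$. The procedure takes a ternary center $\mathbf w^0$, a radius $0\le R\le\bar s$, a scale $\gamma>0$ and an accuracy $0<\alpha<1$. Put

$$M=\bar s+2\gamma,\qquad J=\lceil M/(\alpha\gamma)\rceil,\qquad T=\lceil J^2\ln(2nJ)\rceil.$$

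Let $U=\{\mathbf u\in[-1,1]^n:\|\mathbf u-\mathbf w^0\|_1\le R\}$. We parameterize it as $\mathbf u=\mathbf w^0+R(\mathbf z^+-\mathbf z^-)$, where $(\mathbf z^+,\mathbf z^-,z_0)$ lies in the simplex of $\mathbb R^{2n+1}$ and $Rz_i^\pm\le1\mp w_i^0$.

Let $\Theta$ be the set of continuous nondecreasing functions on $[0,1]$ that satisfy $\theta(0)=-M$, $\theta(1)=M$ and are linear between multiples of $1/J$. Their increments, divided by $2M$, form the simplex of $\mathbb R^J$.

### Procedure Track$(\mathbf w^0,R,\gamma,\alpha)$

Perform $T$ rounds as follows, and return the hypothesis of a uniformly random round.

1. Obtain $\mathbf u\in U$ and $\theta\in\Theta$ from two copies of the entropic rule.
2. Round each $u_i$ independently to an adjacent integer $v_i$, with $Ev_i=u_i$. In the *unrounded* version, put $\mathbf v=\mathbf u$.
3. Let $g(z)$ be the least $p$ with $\theta(p)\ge z$, or 1 if there is none. The hypothesis is $h(\mathbf x)=g(\mathbf v\cdot\mathbf x)$.
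4. Draw an example $(\mathbf x,\sigma)$ and put $p=h(\mathbf x)$. Give the two rules the linear gains $\mathbf u'\mapsto(\sigma-p)\,\mathbf u'\cdot\mathbf x$ and $\theta'\mapsto-(\sigma-p)\,\theta'(p)$.

**Lemma 4** *Let $D$ be arbitrary, let $\|\mathbf w-\mathbf w^0\|_1\le R$, and put $\Lambda=\ln(2/\alpha)$. Suppose that Track is unrounded, or that $\gamma\ge\min\{\sqrt{R/\alpha},\ 3\sqrt{R\Lambda}+3\Lambda\}$. Then its output satisfies $E\,err(h,c)\le2\omega(2\gamma)+C\alpha$.*

**Proof:** In a given round, let $\xi=(\mathbf v-\mathbf u)\cdot\mathbf x$. Given $\mathbf u$ and $\mathbf x$, this is a sum of independent centered terms bounded by 1. The $i$th term has variance at most $|u_i-w_i^0|$, so $E\xi^2\le R$. We claim that

$$E(|\xi|-\gamma)_+\le\alpha\gamma.\tag{2}$$

Without rounding, $\xi=0$. If $\gamma\ge\sqrt{R/\alpha}$, use $(|\xi|-\gamma)_+\le\xi^2/\gamma$. In the last case, Bernstein's inequality gives $\Pr(|\xi|>\gamma)\le\alpha^2$, and Cauchy–Schwarz gives (2).

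Define $\theta^*\in\Theta$ by $\theta^*(j/J)=\sup\{z\in[-M,M]:f(z)<j/J\}$ for $0<j<J$, with $\sup\emptyset=-M$. For $|z|\le M$,

$$p>f(z)+1/J\ \Rightarrow\ \theta^*(p)\ge z,\qquad p<f(z)-1/J\ \Rightarrow\ \theta^*(p)\le z.\tag{3}$$

Step 3 ensures that $(\sigma-p)(\mathbf v\cdot\mathbf x-\theta(p))\le0$. Indeed, the second factor can be negative only if $p=0$ and positive only if $p=1$. So the two rules together gain at most $-(\sigma-p)\xi$ in each round. Comparing them with the fixed pair $(\mathbf w,\theta^*)$ gives

$$\sum_{\text{rounds}}(\sigma-p)(S-\theta^*(p)+\xi)\le CM\sqrt{T\ln(2nJ)}\le C\alpha\gamma T.\tag{4}$$

In expectation, $\sigma$ may be replaced here by $c=f(S)$.

Put $\Delta=f(S+2\gamma)-f(S-2\gamma)$ and $A=(c-p)(S-\theta^*(p))$. There are three cases.

- If $|c-p|>\Delta+1/J$, then (3) at $z=S\pm2\gamma$ gives $A\ge2\gamma|c-p|$.
- If $1/J<|c-p|\le\Delta+1/J$, then (3) at $z=S$ gives $A\ge0$.
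- If $|c-p|\le1/J$, then $A\ge-2M/J$.

Since $2\gamma\le M$ and $M/J\le\alpha\gamma$, every case gives $A\ge2\gamma(|c-p|-\Delta)-3\alpha\gamma$. Also $(c-p)\xi\ge-\gamma|c-p|-(|\xi|-\gamma)_+$. By (2), each term of (4) therefore has expectation at least $\gamma\,(E|c-p|-2\omega(2\gamma)-4\alpha)$. Divide by $\gamma T$. $\square$

Lemmas 3 and 4, with $\mathbf w^0=\mathbf 0$, $R=\bar s$ and $\gamma=\alpha\max\{1,\sqrt{\bar s/K}\}$, already give a predictor with real weights.

**Corollary 1** *Under $D\in\mathcal D(k,\kappa)$, unrounded Track reaches expected error $C\alpha$ from $O(s\min\{s,K\}\,\alpha^{-4}\ln(2n/\alpha))$ examples. With $K=\infty$, this holds under every distribution.*

We can now state the proper learner. The absolute constants $C_1$ and $C_2$ are sufficiently large.

### Algorithm LearnTP$(\bar s,k,\kappa,\epsilon)$

1. Put $\alpha=\epsilon^2/C_1$, $\Lambda=\ln(2/\alpha)$, $\eta=\kappa^{C_2K\Lambda}$ and $\beta=\alpha^4\eta^2/K^2$.
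2. Let $h_1=\mathrm{Track}(\mathbf 0,\bar s,\gamma_1,\alpha)$, where $\gamma_1=3\sqrt{\bar s\Lambda}+3\Lambda$.
3. Let $h$ be the output of unrounded $\mathrm{Track}(\mathbf 0,\bar s,\beta\sqrt{\bar s/K},\beta)$.
4. From $O(\bar s\eta^{-2}\ln(2n))$ new inputs, estimate all the $\mathrm{Inf}_i(h)$ to within $\eta/(4\sqrt{\bar s})$, with confidence $0.9$.
5. Let $w_i^0$ be the sign of the $i$th estimate if its magnitude exceeds $\eta/(2\sqrt{\bar s})$, and 0 otherwise.
6. Let $h_2=\mathrm{Track}(\mathbf w^0,\ \alpha^3\bar s/K,\ \alpha\sqrt{\bar s/K},\ \alpha)$.
7. Return the two candidates $h_1$ and $h_2$.

**Theorem 1** *Given $k$, $\kappa$ and an upper bound $s_0\le n$ on $s$, ternary perceptrons can be learned properly under $\mathcal D(k,\kappa)$, without blocking sets, from*

$$m=s_0\ln(2n)\,\ln(2/\delta)\,(2/\epsilon)^{CK\ln(1/\kappa)}$$

*examples and in time $O(nm\ln(2n))$.*

**Proof:** We first show that if $s\le\bar s\le2s$, then with probability at least $1/2$ one of the candidates has error at most $C\alpha\le\epsilon^2/2$.

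If $\omega(2\gamma_1)\le\alpha$, this holds for $h_1$ by lemma 4 and Markov's inequality.

Suppose instead that $\omega(2\gamma_1)>\alpha$. We have $\min\{2\gamma_1,2s\}\le\sqrt{sL}$ with $L=C\Lambda$, so $\omega(\sqrt{sL})\ge e^{-L}$. Lemma 3(b) then gives $w_i\mathrm{Inf}_i(c)\ge\eta/\sqrt{\bar s}$ for every relevant variable. The other variables have influence zero.

By lemmas 3(a) and 4, with probability at least $0.8$ we have $err(h,c)\le C\beta$ and step 4 succeeds. In that event, $w_i^0\ne w_i$ implies $|\mathrm{Inf}_i(h-c)|\ge\eta/(4\sqrt{\bar s})$. Since $E(h-c)^2\le err(h,c)$, lemma 2 gives

$$\|\mathbf w-\mathbf w^0\|_1\le CK\beta\bar s/\eta^2=C\alpha^4\bar s/K\le\alpha^3\bar s/K.$$

So lemma 4 applies to step 6, where $\gamma=\sqrt{R/\alpha}$. Lemma 3(a) gives $\omega(2\gamma)\le C\alpha$ there. Hence $err(h_2,c)\le C\alpha$ with conditional probability at least $0.9$, as required.

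Now run LearnTP $\lceil\log_2(2/\delta)\rceil$ times for each power of two $\bar s<2s_0$. With probability at least $1-\delta/2$, some candidate has $E(h-c)^2\le\epsilon^2/2$. On fresh examples, estimate $E(h-\sigma)^2$ for all candidates to within $\epsilon^2/8$, with confidence $1-\delta/2$, and return the best. The difference $E(h-\sigma)^2-E(h-c)^2$ does not depend on $h$. So the winner has $E(h-c)^2<\epsilon^2$, and thus $err(h,c)<\epsilon$.

Every call of Track has $J\le\sqrt{\bar s}\,(2/\epsilon)^{CK\ln(1/\kappa)}$, and the values of $\bar s$ sum to less than $4s_0$. This gives the sample bound. Each example used by LearnTP costs $O((n+J)\ln(n+J))$ operations, which gives the time bound after enlarging $C$. $\square$

The factor $s\ln n$ is necessary even under the uniform distribution. For large odd $s\le\sqrt n$, greedy selection gives $n^{\Omega(s)}$ sets of size $s$ with pairwise intersections at most $s/2$. By the central limit theorem, their majority functions are at mutual distance $\Omega(1)$. Each label carries one bit, so a small constant error requires $\Omega(s\ln n)$ examples.

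More can be said when small influences do force the target to be nearly constant. Call $D$ *Markov of order $k$* if, in some ordering, each variable depends on its predecessors only through the last $k$.

**Theorem 2** *Suppose that $D$ is $\kappa$-unbiased and that, for a given $P\ge1$,*

$$\min_{a\in\mathbb R}E|c-a|\le P\sum_i|\mathrm{Inf}_i(c)|.\tag{5}$$

*Then $c$ can be learned properly from $m=(2s_0P/(\kappa\epsilon))^C\ln(2n)\ln(2/\delta)$ examples, in time $O(nm\ln(2n))$. If $D$ is also Markov of order $k$, in an unknown ordering, then (5) holds with $P=\kappa^{-k}$.*

**Proof:** As before, it suffices to produce a candidate of error $C\alpha$, where $\alpha=\epsilon^2/C_1$. If $c$ is within $\alpha$ of a constant, the empirical mean label will do.

Otherwise some influence has magnitude at least $\alpha/(Ps)$. For relevant $x_i$ and $x_j$, exchanging the values of $w_ix_i$ and $w_jx_j$ shows that $\Pr(N_i=t)\ge\kappa^2\Pr(N_j=t)$. By (1), every relevant variable then has $w_i\mathrm{Inf}_i(c)\ge b$, where $b=\kappa^2\alpha/(P\bar s)$.

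Corollary 1 yields, with probability $0.9$, a predictor of error at most $\kappa b/8$. Estimate its influences to within $b/8$ and threshold them at $\pm b/2$. By lemma 2 this recovers $\mathbf w$ exactly. Then $\mathrm{Track}(\mathbf w,0,\alpha,\alpha)$ supplies the candidate.

For the last claim, draw $\mathbf x$ and $\mathbf x'$ independently and put $\mathbf z^j=(x'_1,\dots,x'_j,x_{j+1},\dots,x_n)$. For any $\mathbf z$, let $\mathbf b$ be the last $\min\{j,k\}$ entries of $\mathbf z_{\le j}$. Then

$$p_D(\mathbf z)=p_D(\mathbf z_{\le j})\,p_D(\mathbf z_{>j}\mid\mathbf b)\ge\kappa^kp_D(\mathbf z_{\le j})\,p_D(\mathbf z_{>j})=\kappa^k\Pr(\mathbf z^j=\mathbf z).$$

Since $c$ is monotonic in $x_j$, it follows that $E|c(\mathbf z^j)-c(\mathbf z^{j-1})|\le\kappa^{-k}|\mathrm{Inf}_j(c)|$. Summing over $j$ bounds $E|c(\mathbf x)-c(\mathbf x')|$, which gives (5). $\square$

## 5 HARDNESS OF PROPER LEARNING

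We now show that the exponent in theorem 1 must grow with $k$ and with $1/\kappa$. As in the work of Charikar, Newman and Nikolov (2011) on discrepancy, we start from a linear system with a gap. Letters used locally above are reused here.

**Lemma 5** *There is a constant $d$ for which the following problem is NP-hard. The input is a ternary matrix $A$ with at most 4 nonzero entries per row and at most $d$ per column. It has at most $3N$ columns, of which $N$ are called anchors. The task is to distinguish two cases.*

*YES: $A\mathbf y=\mathbf 0$ for some ternary $\mathbf y$ that equals 1 on every anchor.*

*NO: for every ternary $\mathbf y$, the number of anchors with $y_j\neq0$ is at most $C$ times the number of nonzero entries of $A\mathbf y$.*

**Proof:** Consider 3CNF formulas with three distinct variables per clause and five occurrences of each variable. For some constant $\varphi>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\varphi$ of the clauses (Arora et al., 1998; Feige, 1998).

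For each variable, introduce unknowns $b,b'$ for its two literals and the equation $b+b'=z$. For each clause with literal unknowns $b_1,b_2,b_3$, introduce unknowns $t,t'$ and the equations $b_1+b_2-t=z$ and $t+b_3-t'=z$. Each of these $N$ equations has its own unknown $z$, and these are the anchors. Finally, equate the anchors along the edges of an expander. A satisfying assignment gives a YES vector.

For a formula of the second kind, let $\mathbf y$ be ternary and let $P$ be the set of anchors equal to 1. If $|P|\le(1-\varphi/30)N$, then $\Omega(|P|)$ expander equations fail.

Otherwise, make a variable true when its $b$ equals 1. A clause is satisfied if its own equations and those of its variables all hold with anchors in $P$. There are at least $N/3$ clauses, and each equation concerns at most five. So at least $\varphi N/15-\varphi N/30=\Omega(|P|)$ equations fail. The same argument applied to $-\mathbf y$ handles the anchors equal to $-1$. $\square$

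We turn $A$ into a distribution of examples. The parameters are integers $\ell,L\ge1$ and a number $0<\lambda\le\lambda_0$. Put $r=4d\ell+4$ and $\rho=a_1\sqrt{\ell/N}$. Here $\lambda_0$ and $a_1$ are small absolute constants, and $N$ is large enough that $\rho\le\lambda/2$. We use $L$ copies of the system.

1. Draw $H=LN$ Ising spins $\tau$, one for each anchor of each copy. The label $\sigma$ is 1 if $\sum_j\tau_j>0$, and 0 otherwise.
2. For each row $e$ of each copy, draw $2\ell$ fair signs, with sum $G_e$. For each anchor $j$, draw $\zeta_j\in\{0,1\}$ with mean $\lambda+\rho\tau_j$. For the other columns put $\zeta_j=0$.
3. For each column $j$ of each copy, put $T_j=\sum_eA_{ej}G_e+2\zeta_j$. Draw a *group* $X_j\in\{-1,+1\}^r$ with probability proportional to $\lambda^{|Y_j-T_j|/2}$, where $Y_j$ is the sum of its bits.
4. Write each random bit of steps 1 and 2 as a sign $z$. Replace it by a *masked pair* $(a,az)$, where $a$ is a new fair sign.

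The input $\mathbf x$ consists of the groups and the masked pairs, so $N\le n\le C\ell LN$.

Since $|T_j|\le r/2$, the integer $q=(r+T_j)/2$ lies in $[r/4,3r/4]$. Hence $\binom r{q\pm i}\le3^i\binom rq$. For $\lambda\le1/9$, the normalizing sum in step 3 thus lies between $\binom rq$ and $2\binom rq$. It follows that

$$\Pr(Y_j=T_j\mid T_j)\ge\tfrac12,\qquad\Pr(|Y_j-T_j|=2i\mid T_j)\le2(3\lambda)^i.\tag{6}$$

It also follows that changing $T_j$ by 2 changes the probability of any value of $X_j$ by a factor of at most $6/\lambda$. A sign of step 2 affects at most four groups. So flipping any one input changes $p_D$ by a factor of at most $C/\lambda^4$. Each input shares a factor of the density with $O(\ell)$ others. Thus $D\in\mathcal D(C\ell,\lambda^4/C)$, with explicit blocking sets.

**Lemma 6** *There are absolute constants $a_2,a_3>0$ such that:*

*(a) In the YES case, some $\{0,1\}$-valued ternary perceptron $c$ has $\Pr(c(\mathbf x)\ne\sigma)\le2e^{-a_2\ell L/\lambda}$.*

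*(b) In the NO case, every ternary perceptron $h$ has $E|h(\mathbf x)-\sigma|\ge a_3^L$.*

**Proof of (a):** In every copy, give weight $y_j$ to all bits of $X_j$. Give weight 0 to the masked pairs. Since $A\mathbf y=\mathbf 0$, we have $\mathbf w\cdot\mathbf x=\sum_jy_jF_j$, where $F_j=2\zeta_j+Y_j-T_j$ and the sum runs over all copies.

By symmetry, $E[F_j\mid\zeta_j=0]=0$. By (6), $m_j=E[F_j\mid\zeta_j=1]$ lies in $[3/2,5/2]$ for each anchor. Hence

$$E[\mathbf w\cdot\mathbf x\mid\tau]=\theta+\rho\sum_{\text{anchors}}m_j\tau_j,\qquad\text{where }\theta=\lambda\sum_{\text{anchors}}m_j.$$

When $|\sum_j\tau_j|\ge H/2$, the second term has the sign of $\sum_j\tau_j$ and magnitude at least $\rho H/2$.

Condition on $\tau$. By (6), $E[F_j^2e^{|F_j|}]\le C\lambda$, and so $\ln Ee^{z(F_j-EF_j)}\le C\lambda z^2$ for $|z|\le1$. The columns split into $3d+1$ classes such that no two in a class share a row. Within a class the $F_j$ are independent. By Hölder's inequality, the centered logarithmic moment generating function of $\mathbf w\cdot\mathbf x$ is at most $C\lambda Hz^2$ for $|z|\le1/(3d+1)$.

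Take $|z|$ to be a small multiple of $\rho/\lambda$. A deviation of $\rho H/2$ in a given direction then has probability at most $e^{-\Omega(\rho^2H/\lambda)}=e^{-\Omega(\ell L/\lambda)}$. Let $c$ be the indicator of $\mathbf w\cdot\mathbf x>\theta$. Property 2 completes the proof, because $\rho\le\lambda/2$ implies $H=\Omega(\ell L/\lambda)$.

**Proof of (b):** Let $h=g(\mathbf v\cdot\mathbf x)$ with $g$ nondecreasing. Fix $\tau$ and one copy, and let $Z$ be the contribution of its groups to $\mathbf v\cdot\mathbf x$. We will couple $Z$ with the corresponding contribution $Z^-$ under $-\tau$ so that $\Pr(Z\le Z^-)=\Omega(1)$.

For group $j$, let $y_j$ be its most frequent weight and $\nu_j$ the fraction of its weights that differ from $y_j$. Let $\bar v_j$ be its mean weight and $\mu_j$ its mean absolute weight. Fix a small constant $\nu$. Call a row $e$ *bad* if $(A\mathbf y)_e\ne0$ and all its columns have $\nu_j\le\nu$. Let $Q$ be the larger of $\sum_j\nu_j$ and the number of bad rows.

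At most $Q+dQ/\nu$ entries of $A\mathbf y$ are nonzero. Since $\mu_j\le|y_j|+\nu_j$, the NO condition gives

$$\sum_{\text{anchors}}\mu_j\le\min\{CQ,N\}\le C\sqrt{QN}.\tag{7}$$

*First step.* We construct a second draw of the copy under $\tau$, whose contribution $Z'$ satisfies

$$\Pr\left(Z'-Z\ge\sqrt{\ell Q}/C\right)\ge1/C,\tag{8}$$

with $C$ independent of $a_1$. This is trivial if $Q=0$.

We use the following fact. Suppose that variables $U_1,\dots,U_t$ have independent fair signs given their magnitudes, and that each satisfies $\Pr(|U_i|\ge u)\ge1/8$. Then $\sum_iU_i\ge u\sqrt t/C$ with probability at least $1/C$. Indeed, with probability at least $1/16$, at least $t/16$ of the magnitudes are at least $u$. The Paley–Zygmund inequality then applies to the signs.

Suppose that $Q=\sum_j\nu_j$. In each group, choose at least $r\nu_j/2$ disjoint pairs of positions with different weights. This is possible because $\nu_j\le2/3$. Swap the two bits of every chosen pair. The law of the copy is invariant under each separate swap, so the resulting changes in $Z$ have independent fair signs given their magnitudes. By (6), the bits of a pair differ with probability at least $3/16$, and the change then has magnitude at least 2. There are at least $\ell Q$ pairs, so (8) follows.

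Suppose instead that $Q$ is the number of bad rows. Choose at least $Q/(4d)$ of them, no two sharing a column. Redraw their signs, and then the groups of their columns. Given everything that is not redrawn, the changes $U_e$ due to the chosen rows are independent and symmetric.

Group $j$ contributes $\bar v_jT_j+\bar v_j(Y_j-T_j)+W_j$, where $W_j=\sum_i(v_{ji}-\bar v_j)X_{ji}$. Its bits are exchangeable, so $EW_j^2\le2\sum_i(v_{ji}-\bar v_j)^2\le8r\nu_j$. With (6), this gives

$$E\left|U_e-(A\bar{\mathbf v})_e(G'_e-G_e)\right|\le C(\lambda+\sqrt{r\nu}).$$

Also $|(A\bar{\mathbf v})_e|\ge1-8\nu\ge1/2$, and Paley–Zygmund gives $\Pr(|G'_e-G_e|\ge\sqrt\ell)\ge3/16$. For small $\lambda_0$ and $\nu$, Markov's inequality now yields $\Pr(|U_e|\ge\sqrt\ell/4)\ge1/8$. Again (8) follows.

*Second step.* We turn the second draw into a draw under $-\tau$. Keep its row signs, and couple each $\zeta_j$ with its new law so that it changes with probability $2\rho$. Where it changes, draw a new sum $Y_j^-$ from the appropriate law. Reach that sum by flipping $|Y_j^--Y_j'|/2$ uniformly chosen bits of the appropriate sign. The new group is uniform given its sum, as required.

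By (6), the expected number of flips in such a group is $O(1)$. By symmetry, all its positions are equally likely to be flipped. So (7) gives

$$E|Z^--Z'|\le C\rho\sqrt{QN}=Ca_1\sqrt{\ell Q}.$$

For small $a_1$, Markov's inequality and (8) give $\Pr(Z\le Z^-)\ge1/C$.

*Last step.* Use this coupling independently in the $L$ copies. Mask the two draws independently, obtaining inputs $\mathbf x$ and $\mathbf x^-$. Given the unmasked bits, the masked pairs contribute a symmetric variable to $\mathbf v\cdot(\mathbf x^--\mathbf x)$. Hence, for every $\tau$, we have $h(\mathbf x)\le h(\mathbf x^-)$ with probability at least $C^{-L}/2$.

With probability at least $1/3$ we have $\sum_j\tau_j>0$, so that $\mathbf x$ has label 1 and $\mathbf x^-$ has label 0. When both events occur, the two errors sum to at least 1. Both labeled examples have the correct law, so $2E|h-\sigma|\ge C^{-L}/6$. $\square$

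**Theorem 3** *There are positive constants $k_0,\kappa_0,\epsilon_0,a_0$ for which the following statements hold unless NP = RP. They hold for $\delta=1/10$, even if the learner is given the blocking sets.*

*(a) For fixed $k\ge k_0$ and $\kappa\le\kappa_0$, no polynomial-time algorithm learns properly under $\mathcal D(k,\kappa)$ from $O\big((n/\epsilon)^{a_0k\kappa^{-1/4}}\big)$ examples.*

*(b) If $\kappa=\kappa_0$ and $k/\ln n\to\infty$, no proper learner reaches error $\epsilon_0$ in time polynomial in $n$. The same is true if $k=k_0$ and $\kappa=(\ln n)^{-9}$.*

**Proof:** A ferromagnetic Ising distribution on any graph can be sampled in polynomial time to within any inverse-polynomial variation distance (Jerrum and Sinclair, 1993; Randall and Wilson, 1999). The same therefore holds for our labeled examples.

Run the learner on $m$ such examples with $\epsilon=a_3^L/4$. Reject if it exceeds its bounds or does not return a ternary perceptron. Otherwise estimate $E|h-\sigma|$, and accept if the estimate is below $3\epsilon$.

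By lemma 6(b), NO instances are rejected with high probability. Now suppose that

$$2e^{-a_2\ell L/\lambda}\le\min\{\epsilon,\,1/(10m)\}.\tag{9}$$

On a YES instance, the sample is then within variation distance $1/10$ of a sample labeled by the target of lemma 6(a). So $E|h-\sigma|\le2\epsilon$ with probability at least $0.8-o(1)$. This puts NP in BPP, which implies NP = RP. It remains to arrange (9).

For (a), take $\ell=\Theta(k)$, $\lambda=\Theta(\kappa^{1/4})$ and $L=\lceil\ln N\rceil$. For large $N$ we have $n/\epsilon\le N^C$. So (9) holds if $a_0$ is small and $k_0$ is large.

For (b), take $L=1$ and $\epsilon_0=a_3/4$, and suppose that $m\le n^b$. In the first case, take $\lambda=\lambda_0$ and $\ell=\lceil Cb\ln N\rceil$. In the second, take $\ell=1$ and $\lambda=(\ln N)^{-2}$. Both choices satisfy (9) for large $N$. $\square$

For small constant $\kappa$ and $k\ge k_0$, part (a) also rules out the sample size of LearnSP for every polynomial-time proper learner. Together, theorems 1 and 3 locate the boundary of the problem. Unless NP = RP, for small constant $\kappa$ and $\epsilon$, proper learning takes polynomial time when $k=O(\ln n)$ and does not when $k/\ln n\to\infty$, whether or not the blocking sets are known.
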